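# Universality of Robust Benson Efficient Solution Maps and the Least Number of Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**
In this paper, we determine which set-valued maps are robust Benson efficient solution maps of parametric uncertain vector optimization problems. The feasible set is a convex body in $\mathbb R^n$, the parameter set is compact and finite dimensional, and the free disposal set is $d_0+K$, where $d_0$ is an interior point of the ordering cone $K\subset\mathbb R^m$. First, for $m\ge n+2$, we construct one objective, quadratic and strongly convex in the decision and the scenario, that realizes every map with an $F_\sigma$ graph. Only the uncertainty set varies, and it is always a norm ball centered at the given scenario. No other map can occur. Then, we prove that the bound $n+2$ is optimal for every cone, even among continuous naturally quasiconvex objectives, and that the optimal bound for closed graphs is $n+1$. Finally, we show how much remains true of the stability and well-posedness theorems of Anh, Thuy and Zhao, which do not hold as stated.

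**Keywords** Uncertain vector optimization · Robust Benson efficient solution · Free disposal set · Inverse maximum theorem · Stability · Well-posedness

**Mathematics Subject Classification** 49K40 · 54C60 · 90C29 · 90C31

## 1 Introduction

Proper efficiency excludes the solutions of a vector optimization problem at which trade-offs are unbounded. Benson's version of this concept [2] applies to general ordering cones, and it extends to models in which the cone is replaced by an improvement set [15]. Stability with respect to improvement sets was examined in [6]. For problems with uncertain data, Wang et al. [13] studied robust Benson efficient solutions with respect to a cone.

In 2025, Anh, Thuy and Zhao [1] combined these directions. In their concept, the outcome of a decision under one given scenario is compared, through a free disposal set, with the outcomes of all decisions under all scenarios. Theorems 4.3 and 5.1 of [1] assert that compactness, continuity and generalized convexity make the solution map nonempty valued, lower semicontinuous and Hausdorff upper semicontinuous, and make the problem Hausdorff well-posed. One may hope for more under stronger convexity. Without uncertainty, for instance, the Pareto set of an unconstrained strongly convex $C^2$ problem is a continuous image of a simplex [5].

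The limits of a stability theorem can be found by describing all solution maps that its assumptions allow. The closest earlier result of this kind known to us is Komiya's inverse of the Berge maximum theorem [7]. It represents each upper semicontinuous map with nonempty compact convex values, in Euclidean spaces, as the solution map of a quasiconcave scalar problem. There the objective is built from the given map. In another direction, projections of convex sets into $\mathbb R^n$ have been encoded by problems with $n+1$ objectives [8, 9]. We know of no inverse theorem for robust Benson efficient solutions, nor of a lower bound on the number of objectives that it would need.

This paper provides both. We work with a convex body in $\mathbb R^n$, a compact finite dimensional parameter set, and the free disposal sets $d_0+K$, $d_0\in\operatorname{int}K$, used in the stability theorems of [1]. After the preliminaries in Sect. 2, we show in Sect. 3 that the solution map has an $F_\sigma$ graph, and that the limits of approximate solutions form a map with a closed graph. In Sect. 4, we prove that with at least $n+2$ objectives every nested pair of such graphs is produced by one strongly convex quadratic objective, through the choice of a norm ball of scenarios. Sect. 5 shows that no smaller number of objectives suffices under the assumptions of [1], and that exactly $n+1$ are needed for closed graphs. In Sect. 6, we find that lower semicontinuity on a residual set is all that remains of the conclusions quoted above, and we give an additional condition, with an optimal constant, that restores them. Sect. 7 concludes the paper.

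## 2 Preliminaries

Let $K\subset\mathbb Y=\mathbb R^m$ be a closed convex pointed cone with nonempty interior. We call $m$ the number of objectives. The stability theorems of [1] have the same scope, since a cone with interior points has a compact base exactly when the space is finite dimensional. We write $K^*$ for the dual cone and $K^\#=\operatorname{int}K^*$ for the functionals that are positive on $K\setminus\{0\}$. Euclidean norms are denoted by $|\cdot|$. A set $A$ is *free disposal* if $A+K=A$. A *convex body* is a compact convex set with nonempty interior, and an $F_\sigma$ *set* is a countable union of closed sets.

Let $\Omega\subset\mathbb R^n$ be a convex body, $n\geq1$, and let $\Gamma\subset\mathbb R^k$ be nonempty and compact. Fix $d_0,k_0\in\operatorname{int}K$. Unless otherwise stated, $D=d_0+K$. Given a subset $\Theta$ of a normed space, a scenario $\theta_0\in\Theta$ and a map $\zeta:\Omega\times\Theta\times\Gamma\to\mathbb Y$, we consider
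$$\text{(PUVOP)}\qquad \min_{x\in\Omega,\ \theta\in\Theta}\zeta(x,\theta,\gamma).$$
Put $f_\gamma:=\zeta(\cdot,\theta_0,\gamma)$ and $A_\gamma:=\zeta(\Omega\times\Theta,\gamma)+D$. For a nonempty set $A\subset\mathbb Y$, let
$$\Pi(A):=\{y\in\mathbb Y:\operatorname{clcone}(A-y)\cap(-K)=\{0\}\}.$$
Points of $\Pi(A)$ need not belong to $A$.

**Definition 2.1** [1, Definitions 4.1, 5.1, 5.2] For $\varepsilon\ge0$, the sets of *$\varepsilon$-robust Benson efficient solutions* and of *robust Benson efficient solutions* are
$$\widehat B(\gamma,\varepsilon):=f_\gamma^{-1}\big(\Pi(A_\gamma+\varepsilon k_0)\big),\qquad B(\gamma):=\widehat B(\gamma,0).$$
The problem is *Hausdorff well-posed at* $\gamma$ if $B(\gamma)\neq\emptyset$ and $\widehat B$ is Hausdorff upper semicontinuous at $(\gamma,0)$.

Here a map $\Phi$ is *Hausdorff upper semicontinuous* (Husc) at $z$ if, for each $r>0$, the $r$-neighborhood of $\Phi(z)$ contains $\Phi(z')$ for all $z'$ near $z$. It is *lower semicontinuous* (lsc) at $z$ if each open set meeting $\Phi(z)$ meets $\Phi(z')$ for all $z'$ near $z$. We also use the weak solution map
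$$W(\gamma):=f_\gamma^{-1}(\mathbb Y\setminus\operatorname{int}A_\gamma).$$

We call (PUVOP) *admissible* if it satisfies the following assumptions, labeled as in [1]. With the compact base of $K$, they are the hypotheses of [1, Theorems 4.3 and 5.1].

- ($\mathcal A'1$) $\operatorname{clcone}A_\gamma$ is convex for every $\gamma$.
- ($\mathcal A'3$) $\Theta$ is compact, in addition to the standing assumption on $\Omega$.
- ($\mathcal A4$) $\zeta$ is continuous.
- ($\mathcal A5$) Each $f_\gamma$ is *naturally $K$-quasiconvex*: for $x_1,x_2\in\Omega$ and $\lambda\in\,]0,1[$, there is $\mu\in\,]0,1[$ with
$$f_\gamma((1-\lambda)x_1+\lambda x_2)\in(1-\mu)f_\gamma(x_1)+\mu f_\gamma(x_2)-K.$$

**Lemma 2.1** *Let $A$ be a nonempty closed free disposal set.*

(a) *$\operatorname{int}A=A+\operatorname{int}K$. Moreover, $y\in\Pi(A)$ if and only if there is $c\in\,]0,1]$ such that*
$$\operatorname{dist}(y-a,K)\ge c|y-a|\quad\text{for all }a\in A.\tag{1}$$

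(b) *$\Pi(A)-K\subset\Pi(A)$ and $\Pi(A)\cap\operatorname{int}A=\emptyset$. If $\Pi(A)\ne\emptyset$, in particular if $A$ is the sum of a compact set and $K$, then $\mathbb Y\setminus A\subset\Pi(A)$.*

(c) *Let $y_0\in\Pi(A)$, and let $F\subset A$ be a nonempty closed free disposal set that coincides with $A$ near $y_0$. Then all points of $\Pi(F)$ sufficiently close to $y_0$ belong to $\Pi(A)$.*

(d) *Let $A$ be convex. Then $y\in\Pi(A)$ if and only if $\tau(y)\le\inf\tau(A)$ for some $\tau\in K^\#$. Also, $y\notin\operatorname{int}A$ if and only if this inequality holds for some $\tau\in K^*\setminus\{0\}$.*

*Proof* (a) The set $A+\operatorname{int}K$ is open and lies in $A$. If $y\in\operatorname{int}A$, then $y-sk_0\in A$ for small $s>0$, which gives the reverse inclusion. Inequality (1) extends by homogeneity and continuity to $\operatorname{clcone}(y-A)$, so this cone meets $K$ only at $0$. Conversely, if it meets $K$ only at $0$, then $\operatorname{dist}(\cdot,K)$ has a positive minimum on its unit vectors.

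(b) The first claim follows from $A-(y-v)\subset A-y$ for $v\in K$. The second holds because $-sk_0\in A-y$ for $y\in\operatorname{int}A$ and small $s>0$. Let $y_0$ satisfy (1) with constant $c$. By the triangle inequality,
$$\operatorname{dist}(y-a,K)\ge c|y-a|-2|y-y_0|\quad\text{for all }y\in\mathbb Y,\ a\in A.\tag{2}$$
If $y\notin A$, then also $\operatorname{dist}(y-a,K)\ge\delta:=\operatorname{dist}(y,A)>0$. Hence
$$c|y-a|\le(1+2|y-y_0|/\delta)\operatorname{dist}(y-a,K),$$
and $y\in\Pi(A)$. If $A$ is the sum of a compact set and $K$, any $\tau\in K^\#$ has a minimizer on $A$, and this minimizer lies in $\Pi(A)$.

(c) Choose $r>0$ with $|a-y_0|\ge2r$ for all $a\in A\setminus F$. Let $y\in\Pi(F)$ and $|y-y_0|\le cr/4$, with $c$ as in (2). For $a\in A\setminus F$ we have $|y-a|\ge r$, so (2) yields (1) with constant $c/2$. For $a\in F$, apply (a) to $F$.

(d) If $y\in\Pi(A)$, strictly separate the closed convex cone $\operatorname{clcone}(A-y)$ from a compact convex base of $-K$. If $y\notin\operatorname{int}A$, separate $y$ from $\operatorname{int}A$, and note that a functional bounded below on $A$ lies in $K^*$. Both converses are immediate. □

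The next lemma uses standard arguments, see [11, 14].

**Lemma 2.2** *Let $f:\Omega\to\mathbb Y$ be continuous and naturally $K$-quasiconvex. Then $F:=f(\Omega)+K$ is closed and convex, and $f^{-1}(\Pi(F))$ is connected.*

*Proof* We use twice that a closed-graph map into a compact set, with nonempty connected values, sends connected sets to connected sets. Given $x_1,x_2\in\Omega$, associate with $\lambda\in[0,1]$ the nonempty interval
$$\{\mu\in[0,1]:(1-\mu)f(x_1)+\mu f(x_2)\in f((1-\lambda)x_1+\lambda x_2)+K\}.$$
The union of these intervals is connected and contains $0$ and $1$. Thus $F$ is convex. It is closed because $f(\Omega)$ is compact. By Lemma 2.1(d), $f^{-1}(\Pi(F))$ is the union of the sets $\operatorname{argmin}_\Omega\tau\circ f$ over the convex set $K^\#$. These sets are nonempty and convex, since $\tau\circ f$ is continuous and quasiconvex, and they have a closed graph in $\tau$. □

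We also need three classical theorems, due to Borsuk–Ulam, Jordan–Brouwer and Brouwer.

**Lemma 2.3** [3, Chap. 1] *Let $S$ be the boundary of a Euclidean ball in $\mathbb R^n$.*

(a) *There is no continuous injection $S\to\mathbb R^j$ with $j<n$.*

(b) *If $g:S\to\mathbb R^n$ is a continuous injection, then $\mathbb R^n\setminus g(S)$ has a bounded component.*

(c) *If $O\subset\mathbb R^n$ is bounded and open, and a continuous map $\varphi:\operatorname{cl}O\to\mathbb R^n$ is the identity on $\partial O$, then $O\subset\varphi(O)$.*

## 3 Necessary Conditions for Robust Benson Efficient Solution Maps

We first collect the properties that follow from compactness and continuity alone. Part (c) adapts the argument of Fort [4].

**Theorem 3.1** *Suppose that ($\mathcal A'3$) and ($\mathcal A4$) hold.*

(a) *$\operatorname{gph}B$ is an $F_\sigma$ subset of $\operatorname{gph}W$, and $\operatorname{gph}W$ is closed.*

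(b) *$W(\gamma)=\bigcap_{\varepsilon>0}\widehat B(\gamma,\varepsilon)$. The problem is Hausdorff well-posed at $\gamma$ if and only if $B(\gamma)\ne\emptyset$ and $W(\gamma)\subset\operatorname{cl}B(\gamma)$.*

(c) *$B$ is lsc at every point of a dense $G_\delta$ subset of $\Gamma$.*

*Proof* (a) The inclusion follows from Lemma 2.1(b). Consider the vectors
$$v=f_\gamma(x)-\zeta(x',\theta,\gamma)-d,\qquad(x',\theta,d)\in\Omega\times\Theta\times D.\tag{3}$$
Each is continuous in $(\gamma,x)$. By Lemma 2.1(a), $x\in W(\gamma)$ means that no such $v$ lies in $\operatorname{int}K$, which is a closed condition. Likewise, $x\in B(\gamma)$ means that, for some integer $j\ge1$, all such $v$ satisfy $\operatorname{dist}(v,K)\ge|v|/j$. This is a closed condition for each $j$.

(b) For $\varepsilon>0$ we have $A_\gamma+\varepsilon k_0\subset\operatorname{int}A_\gamma$, so Lemma 2.1(b) gives $W(\gamma)\subset\widehat B(\gamma,\varepsilon)$. Conversely, let $x_j\in\widehat B(\gamma_j,\varepsilon_j)$ and $(x_j,\gamma_j,\varepsilon_j)\to(x,\gamma,0)$. The vectors (3) at $(\gamma_j,x_j)$ lie outside $\varepsilon_jk_0+\operatorname{int}K$, and passing to the limit gives $x\in W(\gamma)$. Since $\Omega$ is compact, every open set containing $W(\gamma)$ therefore contains $\widehat B(\gamma',\varepsilon)$ for $(\gamma',\varepsilon)$ near $(\gamma,0)$. Both assertions follow.

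(c) Write $\operatorname{gph}B=\bigcup_jG_j$ with $G_j$ compact, and enumerate the closed rational balls $V_i\subset\mathbb R^n$. The projection $\Gamma_{ij}$ of $G_j\cap(\Gamma\times V_i)$ to $\Gamma$ is compact. Removing the relative boundaries of all $\Gamma_{ij}$ leaves a dense $G_\delta$ set. Let $\gamma$ lie in this set, and let an open set $\Xi$ meet $B(\gamma)$. Then $\gamma\in\Gamma_{ij}$ for some $i,j$ with $V_i\subset\Xi$, and $\Gamma_{ij}$ is a neighborhood of $\gamma$ on which $B$ meets $\Xi$. □

The following example locates the obstacle to the stronger conclusions of [1].

**Example 3.1** Let $K=\mathbb R_+$, $\Omega=\Gamma=[0,1]$, $\Theta=[-1,1]$, $\theta_0=0$ and $\zeta(x,\theta,\gamma)=\gamma x-\theta$. This problem is admissible, and
$$B(\gamma)=\{x\in\Omega:\gamma x\le d_0-1\}.$$
For $0<d_0<1$ the values are empty, and for $d_0=1$ the map is not lsc at $0$.

The proofs of [1, Theorems 4.2 and 4.3] use the nonemptiness of the scalarized solution sets denoted there by $E(\tau,\gamma)$ and $\widehat E(\tau,\gamma)$. Compactness provides a minimizing pair $(x,\theta)$, but its scenario need not be $\theta_0$.

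## 4 A Universal Strongly Convex Uncertain Problem

We now prove the converse of Theorem 3.1(a). Throughout this section, $m\ge n+1$.

Choose $e\in\operatorname{int}K$ and $\tau_0\in K^\#$ with $\tau_0(e)=1$. Take linear coordinates $y=(y^0,y')\in\mathbb R\times\mathbb R^{m-1}$ in which $e=(1,0)$ and $\tau_0(y)=y^0$. Set
$$\tau_p(y):=y^0+\langle p,y'\rangle,\qquad P:=\{p\in\mathbb R^{m-1}:\tau_p\in K^*\}.$$
Then $P$ is a convex body with $0\in\operatorname{int}P$. Every nonzero element of $K^*$ is a positive multiple of some $\tau_p$ with $p\in P$, and $\tau_p\in K^\#$ exactly when $p\in\operatorname{int}P$. By rescaling $y'$, we can dilate $P$ by any positive factor.

Let $\pi:\mathbb R^{m-1}\to\mathbb R^n$ be the projection onto the first $n$ coordinates, and put
$$N:=m+k+1,\qquad M:=1+\max_{p\in P}|p|^2,\qquad\kappa:=\min_{p\in P}\tau_p(d_0)>0.$$
The scenarios are $\theta=(t,u)\in\mathbb R\times\mathbb R^N$, and $\theta_0=0$. Define
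$$L(x,p,\gamma):=\big(1,\ p,\ \gamma,\ \langle\pi p,x\rangle+|\gamma|^2\big)\in\mathbb R^N,$$
$$q_{p,\gamma}(x,u):=\tfrac12|x|^2-\langle\pi p,x\rangle+\langle u,L(x,p,\gamma)\rangle+M|u|^2.$$
As $q_{p,\gamma}$ is affine in $p$, there is a unique $\mathbb Y$-valued polynomial map $\zeta^\star$ with
$$\tau_p\big(\zeta^\star(x,(t,u),\gamma)\big)=q_{p,\gamma}(x,u)+\tfrac12(t^2-3t)\tau_p(d_0)\quad\text{for all }p\in\mathbb R^{m-1}.\tag{4}$$

The function (4) has degree two in $(x,t,u)$. For $p\in P$, its quadratic part satisfies
$$\tfrac12|x|^2+u_N\langle\pi p,x\rangle+M|u|^2+\tfrac12\tau_p(d_0)t^2\ \ge\ \tfrac14|x|^2+|u|^2+\tfrac\kappa2t^2 .$$
Thus $\tau\circ\zeta^\star$ is strongly convex in $(x,\theta)$ for every $\tau\in K^*\setminus\{0\}$. For the Pareto cone, this says that each of the $m$ objectives is a strongly convex quadratic. In particular, for every compact convex set $\Theta\ni0$, the sets $A_\gamma$ are convex and the problem is admissible.

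The next lemma shows that $\Theta$ can prescribe which weights $p$ produce a solution. It uses the classical lifting to a paraboloid, which also represents closed sets as projections of differences of convex sets [12].

**Lemma 4.1** *Let $Z\subset\Gamma\times P$ be compact, with $\pi p\in\Omega$ whenever $(\gamma,p)\in Z$. Suppose that all fibers*
$$Z(\gamma,x):=\{p:(\gamma,p)\in Z,\ \pi p=x\}$$
*are convex. Then there is a convex body $\Theta=-\Theta\subset\mathbb R^{N+1}$ for which the problem with objective $\zeta^\star$ satisfies*
$$B(\gamma)=\{x:Z(\gamma,x)\cap\operatorname{int}P\ne\emptyset\},\qquad W(\gamma)=\{x:Z(\gamma,x)\neq\emptyset\}.$$

*Proof* Let $C>0$ bound $|\nabla_uq_{p,\gamma}(x,u)|$ for $x\in\Omega$, $|u|\le1$, $p\in P$ and $\gamma\in\Gamma$. Fix any $\rho$ with $0<\rho\le\min\{1,\kappa/(2C)\}$, and set
$$\Lambda:=\{L(\pi p,p,\gamma):(\gamma,p)\in Z\},$$
$$U:=\{u:|u|\le\rho,\ \langle u,\xi\rangle\ge0\text{ for all }\xi\in\Lambda\},$$
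$$\Theta:=\operatorname{conv}\big((\{1\}\times U)\cup(\{-1\}\times(-U))\big).$$
The set $\Lambda$ is compact, and its points have first coordinate $1$. Hence $(\rho/2,0,\dots,0)\in\operatorname{int}U$, and $\Theta$ is a symmetric convex body. Fix $p\in P$ and $\gamma\in\Gamma$, and write $q=q_{p,\gamma}$.

*Step 1: $\inf\tau_p(A_\gamma)=\min_{\Omega\times U}q$.*

By (4), the left side is the minimum over $\Omega\times\Theta$ of
$$q(x,u)+\tfrac12(1-t)(2-t)\tau_p(d_0).\tag{5}$$
Taking $t=1$ gives the inequality "$\le$". For the converse, write
$$(t,u)=(1-s)(1,u_1)-s(1,u_2),\qquad s\in[0,1],\quad u_1,u_2\in U.$$
Then $|u-u_1|\le2s\rho$ and $\frac12(1-t)(2-t)=s(1+2s)\ge s$. So (5) is at least $q(x,u_1)-2s\rho C+s\kappa\ge q(x,u_1)$.

*Step 2: For $x\in\Omega$, the inequality $\tau_p(f_\gamma(x))\le\inf\tau_p(A_\gamma)$ holds if and only if*
$$\langle x-\pi p,z-x\rangle\ge0\ \text{ for all }z\in\Omega,\qquad L(x,p,\gamma)\in\operatorname{conv}\Lambda.\tag{6}$$

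We have $\tau_p(f_\gamma(x))=q(x,0)$ and $0\in U$. By Step 1, the inequality says that $(x,0)$ minimizes the convex function $q$ on $\Omega\times U$. The gradient of $q$ at this point is $(x-\pi p,L(x,p,\gamma))$. Minimality is therefore equivalent to the first condition in (6) together with $\langle u,L(x,p,\gamma)\rangle\ge0$ for all $u\in U$. By the bipolar theorem, the latter means that $L(x,p,\gamma)$ lies in the closed cone $\{0\}\cup\mathbb R_+\operatorname{conv}\Lambda$. Comparing first coordinates gives the second condition in (6).

*Step 3: (6) holds if and only if $p\in Z(\gamma,x)$.*

Sufficiency is clear. Assume (6), and write
$$L(x,p,\gamma)=\sum_i\alpha_iL(\pi p_i,p_i,\gamma_i),$$
where $(\gamma_i,p_i)\in Z$, $\alpha_i>0$ and $\sum_i\alpha_i=1$. Then $(p,\gamma)=\sum_i\alpha_i(p_i,\gamma_i)$, so $\pi p\in\Omega$. Taking $z=\pi p$ in (6) gives $x=\pi p$. The last coordinate now reads
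$$|\pi p|^2+|\gamma|^2=\sum_i\alpha_i\big(|\pi p_i|^2+|\gamma_i|^2\big).$$
Strict convexity of the squared norm forces $\pi p_i=x$ and $\gamma_i=\gamma$ for all $i$. Thus all $p_i$ lie in the convex set $Z(\gamma,x)$, and so does $p$.

Steps 2 and 3, together with Lemma 2.1(d), prove the lemma. □

**Theorem 4.1** *Scale the coordinates so that $\Omega\times\{0\}\subset\operatorname{int}P$, and let $\zeta^\star$ be given by (4). Let $G\subset H\subset\Gamma\times\Omega$, where $G$ is an $F_\sigma$ set and $H$ is closed. Suppose that either*

(a) *$m\ge n+2$, or*

(b) *$m\ge n+1$ and $G=H$.*

*Then there is a norm on $\mathbb R^{m+k+2}$ such that the admissible problem with objective $\zeta^\star$, the closed unit ball as $\Theta$, and $\theta_0=0$ satisfies*
$$\operatorname{gph}B=G,\qquad\operatorname{gph}W=H.$$

*Proof* Symmetric convex bodies are unit balls of norms, so it suffices to find a suitable set $Z$ for Lemma 4.1. In case (b), take $Z=\{(\gamma,(x,0)):(\gamma,x)\in G\}$.

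In case (a), let $w$ be the $(n+1)$st coordinate vector of $\mathbb R^{m-1}$. The function
$$\beta(x):=\max\{s:(x,0)+sw\in P\}$$
is concave on $\{x:(x,0)\in P\}$. The interior of this set contains $\Omega$, so $\beta$ is continuous on $\Omega$. For $x\in\Omega$, the point $p(x,\lambda):=(x,0)+\lambda\beta(x)w$ lies in $\operatorname{int}P$ if $0\le\lambda<1$, and in $\partial P$ if $\lambda=1$.

Write $G=\bigcup_{j\ge1}G_j$ with $G_j$ compact, and put
$$J:=(H\times\{1\})\cup\bigcup_{j\ge1}\big(G_j\times[1-1/j,1]\big).$$
This set is compact, because its pieces are compact and $G_j\times[1-1/j,1]$ lies within distance $1/j$ of $H\times\{1\}$. Its fiber over $(\gamma,x)$ is a nondegenerate interval ending at $1$ if $(\gamma,x)\in G$. The fiber is $\{1\}$ on $H\setminus G$ and is empty outside $H$. Hence
$$Z:=\{(\gamma,p(x,\lambda)):(\gamma,x,\lambda)\in J\}$$
is compact and has convex fibers. They are nonempty exactly over $H$, and they meet $\operatorname{int}P$ exactly over $G$. □

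The objective $\zeta^\star$ does not depend on $G$ or $H$. For $m\geq n+2$, Theorems 3.1 and 4.1 describe all possible pairs $(B,W)$, and the two maps can be far apart.

**Example 4.1** Let $m\ge n+2$, $x_0\in\Omega$, $G=\Gamma\times\{x_0\}$ and $H=\Gamma\times\Omega$. The resulting problem has the unique solution $x_0$ for every parameter. Yet $\widehat B(\gamma,\varepsilon)=\Omega$ for every $\varepsilon>0$, by Theorem 3.1(b).

**Remark 4.1** The case $D=K$ is the concept of [13], as noted in [1, Remark 3.1]. For it, put $d_0=0$, delete the variable $t$, and take $\Theta=U$ with $\rho=1$. Step 1 becomes trivial and the other steps are unchanged. Thus Theorem 4.1 also holds for $D=K$, except that the convex body $\Theta\ni0$ need not be symmetric.

## 5 Lower Bounds for the Number of Objectives

We now show that both bounds in Theorem 4.1 are optimal. The parameter plays no role here and is omitted. No assumption is made on $\Theta$ or on the scenarios other than $\theta_0$, and $D$ may be any nonempty free disposal set.

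Let $V$ be an open Euclidean ball with $\operatorname{cl}V\subset\Omega$, and let $S=\partial V$.

**Theorem 5.1** *Let $f=\zeta(\cdot,\theta_0)$ be continuous and naturally $K$-quasiconvex. Suppose that the robust Benson efficient solution set $B$ contains $S$ but contains no nondegenerate segment. Then $m\ge n+1$. If, in addition, $B\cap V$ is countable and dense in $V$, then $m\ge n+2$.*

*Proof* Put $A:=\operatorname{cl}(\zeta(\Omega\times\Theta)+D)$ and $F:=f(\Omega)+K$. Both are closed free disposal sets, and $B=f^{-1}(\Pi(A))$. In particular, $\Pi(A)\ne\emptyset$. Fix $e\in\operatorname{int}K$ and a linear surjection $Q:\mathbb Y\to\mathbb R^{m-1}$ with kernel $\mathbb Re$. Let $g:=Q\circ f$.

*Step 1: We have $F\subset A$, $f(\operatorname{cl}B)\subset\partial A$, and*
$$x\in B,\quad x'\in\operatorname{cl}B,\quad g(x)=g(x')\quad\Longrightarrow\quad x=x'.\tag{7}$$

By Lemma 2.1(b), the relatively open set $f^{-1}(\mathbb Y\setminus A)$ lies in $B$. It contains no segment, so it is empty. Thus $F\subset A$. Since $\Pi(A)$ misses $\operatorname{int}A$, we get $f(B)\subset\partial A$, and then $f(\operatorname{cl}B)\subset\partial A$ by continuity.

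From $A+\operatorname{int}K=\operatorname{int}A$ we obtain
$$A\cap(y+\mathbb Re)=y+\mathbb R_+e\quad\text{for every }y\in\partial A.\tag{8}$$
So $Q$ is injective on $\partial A$, and the premises of (7) give $f(x)=f(x')$. The set $\{z\in\Omega:f(z)\in f(x)-K\}$ then contains $x$ and $x'$. It is convex by natural quasiconvexity, and it lies in $B$ by Lemma 2.1(b). Hence $x=x'$.

By (7), $g$ is injective on $S$, and Lemma 2.3(a) gives $m-1\ge n$. This proves the first assertion. For the second, let $B\cap V$ be countable and dense in $V$, and suppose that $m=n+1$.

*Step 2: $g(V)$ is open in $\mathbb R^n$.*

By Lemma 2.3(b), $\mathbb R^n\setminus g(S)$ has a bounded component $O$. It is open, and $\partial O\subset g(S)$. By the Tietze theorem, $(g|_S)^{-1}$ extends to a continuous map $h:\mathbb R^n\to\operatorname{cl}V$. The map $g\circ h$ is the identity on $\partial O$, so Lemma 2.3(c) yields $O\subset g(\operatorname{cl}V)$. As $O$ misses $g(S)$, we have $O\subset g(V)$.

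On the other hand, $V\subset\operatorname{cl}B$, so (7) shows that the connected set $g(V)$ misses $g(S)$. Therefore $g(V)=O$.

*Step 3: $A$ and $F$ coincide on the open neighborhood $Q^{-1}(O)$ of $f(V)$.*

Let $y\in A$ and $Qy\in O$. Then $Qy=Qf(x)$ for some $x\in V$. Since $f(x)\in\partial A$, equality (8) gives $y\in f(x)+\mathbb R_+e\subset F$.

*Step 4: $B\cap V$ is uncountable.*

The set $T:=f^{-1}(\Pi(F))$ is connected by Lemma 2.2. It contains $B$, because $F\subset A$. Pick $x_0\in B\cap V$. Since $T$ contains both $x_0$ and $S$, it meets the sphere of radius $r$ around $x_0$ for every sufficiently small $r>0$.

By Step 3, Lemma 2.1(c) applies at $f(x_0)$. As $f$ is continuous, all points of $T$ sufficiently close to $x_0$ lie in $B$. Thus $B\cap V$ meets uncountably many disjoint spheres, a contradiction. □

Returning to $D=d_0+K$, we obtain the exact thresholds for every ordering cone.

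**Corollary 5.1** *Let $K$, $D$, $\Omega$ and $\Gamma$ be as in Sect. 2.*

(a) *Every map $\Gamma\rightrightarrows\Omega$ with an $F_\sigma$ graph is the solution map $B$ of an admissible problem if and only if $m\ge n+2$.*

(b) *Every map $\Gamma\rightrightarrows\Omega$ with a closed graph is the solution map $B$ of an admissible problem if and only if $m\ge n+1$.*

*Proof* Sufficiency is Theorem 4.1. For necessity, apply Theorem 5.1 to the constant maps with values $S\cup(V\cap\mathbb Q^n)$ and $S$, respectively. □

## 6 Limits of Semicontinuity and Hausdorff Well-posedness

For $m=1$ we have $B=W$, so $B$ has a compact graph and is Husc. The next result shows that, already with two objectives, neither of the semicontinuity claims of [1] holds beyond Theorem 3.1(c), even when solutions exist for all parameters.

**Theorem 6.1** *Let $m=2$, $\Omega=[-1,1]$ and $\Gamma=[0,1]$. Let $R\subset\Gamma$ be a dense $G_\delta$ set with dense complement. There is an admissible problem, with an objective of the form (4) and a norm ball as $\Theta$, such that*

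(a) *each $B(\gamma)$ has one or two elements;*

(b) *$B$ is lsc exactly at the points of $R$;*

(c) *$B$ is Husc at no point, and the problem is Hausdorff well-posed at no point.*

*Proof* Choose $\tau_0$ as the midpoint of the segment $\{\tau\in K^*:\tau(e)=1\}$, and scale so that $P=[-1,1]$.

The set $\Gamma\setminus R$ is a countable union of compact nowhere dense sets $C_i$. Each difference $C_i\setminus\bigcup_{l<i}C_l$ is relatively open in the zero-dimensional compact set $C_i$, so it is a countable disjoint union of compact sets. Hence $\Gamma\setminus R$ is a disjoint union of compact nowhere dense sets $\Gamma_j$, $j\ge1$.

Since this union is dense, every open subinterval of $\Gamma$ meets infinitely many $\Gamma_j$. Run through the rational subintervals. For each, pick two unused indices whose sets meet it, and give them opposite signs. Give all remaining indices the sign $+$. We obtain signs $\sigma_j$ such that the sets of either sign have a dense union. Put $a_j:=\sigma_j(1-2^{-j})$ and
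$$Z:=\big(\Gamma\times\{-1,0,1\}\big)\cup\bigcup_{j\ge1}\big(\Gamma_j\times\{a_j\}\big).$$
This set is compact because $|a_j|\to1$, and its fibers $Z(\gamma,x)$ have at most one point. Lemma 4.1 provides a problem with
$$B(\gamma)=\{0\}\ \text{ for }\gamma\in R,\qquad B(\gamma)=\{0,a_j\}\ \text{ for }\gamma\in\Gamma_j.$$
This gives (a), and (b) follows from the density of $R$. Each value of $B$ lies in $[-1,0]$ or in $[0,1]$. However, every open interval contains a parameter with a solution $\ge1/2$ and a parameter with a solution $\le-1/2$. So $B$ is nowhere Husc. Since $B=\widehat B(\cdot,0)$, this proves (c). □

**Example 6.1** The Liouville numbers in $[0,1]$ form a dense $G_\delta$ set of Hausdorff dimension zero [10, Chap. 2]. With this choice of $R$, the solution map is lsc only on a set of dimension zero.

Stronger convexity or smoothness therefore cannot repair [1, Theorems 4.3 and 5.1]. The same applies to the constrained versions [1, Theorems 4.4 and 5.2], as one sees by adding a constant, strictly feasible constraint. A repair can instead relate $\theta_0$ to the other scenarios. For $\alpha>0$, consider the Slater-type condition

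($\mathcal M_\alpha$) $\quad\zeta(\Omega\times\Theta,\gamma)+\alpha d_0\subset f_\gamma(\Omega)+\operatorname{int}K$ for every $\gamma\in\Gamma$.

It holds automatically when $\Theta=\{\theta_0\}$, and it becomes weaker as $\alpha$ grows. Part (a) below follows the idea in [1] of approximating solutions by strict solutions, and it does not need ($\mathcal A'1$).

**Theorem 6.2**

(a) *Under ($\mathcal A'3$), ($\mathcal A4$), ($\mathcal A5$) and ($\mathcal M_1$), the map $B$ is nonempty valued, lsc and Husc on $\Gamma$, and the problem is Hausdorff well-posed at every point.*

(b) *For every $\alpha>1$, the problems in Theorems 4.1 and 6.1 can be chosen to satisfy ($\mathcal M_\alpha$).*

*Proof* (a) Put $B^\circ(\gamma):=f_\gamma^{-1}(\mathbb Y\setminus A_\gamma)$. By Lemma 2.1(b), $B^\circ(\gamma)\subset B(\gamma)\subset W(\gamma)$. By ($\mathcal M_1$), a minimizer of $\tau\circ f_\gamma$ with $\tau\in K^\#$ belongs to $B^\circ(\gamma)$, so these sets are nonempty.

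Let $x\in W(\gamma)\setminus B^\circ(\gamma)$. Then $f_\gamma(x)\in A_\gamma$, and ($\mathcal M_1$) gives $x'\in\Omega$ with $f_\gamma(x')\in f_\gamma(x)-\operatorname{int}K$. By ($\mathcal A5$), $f_\gamma(z)\in f_\gamma(x)-\operatorname{int}K$ for all $z\in\,]x,x'[$. Since $f_\gamma(x)\notin\operatorname{int}A_\gamma$, these points $z$ lie in $B^\circ(\gamma)$. Hence $W(\gamma)\subset\operatorname{cl}B^\circ(\gamma)$. Theorem 3.1(b) now gives well-posedness, and in particular $B$ is Husc.

An open set meeting $B(\gamma)$ contains some $z\in B^\circ(\gamma)$. The function
$$\gamma'\mapsto\operatorname{dist}(f_{\gamma'}(z),A_{\gamma'})=\min_{(x,\theta)\in\Omega\times\Theta}\operatorname{dist}\big(f_{\gamma'}(z)-\zeta(x,\theta,\gamma')-d_0,K\big)$$
is continuous and is positive at $\gamma$. So $z\in B(\gamma')$ for all $\gamma'$ near $\gamma$, and $B$ is lsc.

(b) In Lemma 4.1, also require $\rho<(\alpha-1)\kappa/C$. By Step 1 of its proof, for all $p\in P$ and $(x,\theta,\gamma)\in\Omega\times\Theta\times\Gamma$,
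$$\tau_p\big(\zeta^\star(x,\theta,\gamma)+\alpha d_0\big)\ \ge\ \min_\Omega\tau_p\circ f_\gamma-C\rho+(\alpha-1)\kappa\ >\ \min_\Omega\tau_p\circ f_\gamma .$$
Parts (a) and (d) of Lemma 2.1, applied to $f_\gamma(\Omega)+K$, give ($\mathcal M_\alpha$). □

## 7 Conclusions

In the setting of Sect. 2, with $n$ decision variables and at least $n+2$ objectives, the robust Benson efficient solution maps of admissible problems are exactly the maps with $F_\sigma$ graphs. One strongly convex quadratic objective produces all of them as the norm ball of scenarios varies. The number $n+2$ is optimal for every ordering cone, and the corresponding number for closed graphs is $n+1$. The assumptions of [1] still guarantee lower semicontinuity on a residual set, which may have Hausdorff dimension zero. Existence, both semicontinuity properties and well-posedness are restored by condition ($\mathcal M_1$), and its constant cannot be increased.
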